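# Characterizing the Value of User-Triggered Supervision in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits with user-triggered supervision, a user who rejects a suggestion reveals the action they wanted. We determine what such corrections are worth when they only rank the actions, through a surrogate with values in a partially ordered set $P$. For every $P$, with $K$ actions, $T$ rounds and a large class of $N$ policies, the minimax regret is within universal constants of

$$\min\Big\{T,\ \inf_{k\ge1}\Big[T/k+\sqrt{\min\{K,d_k\}\,T\ln N}\Big]\Big\},$$

where $d_k$ is the largest size of a union of $k$ antichains of $P$. The rate is unchanged if the user reveals their intent after every round, so the selection bias costs at most a constant factor. For a real-valued surrogate the regret is $O(T^{2/3}\ln^{1/3}N)$ however large $K$ is, and this rate is attainable with an optimization oracle and unlabeled contexts. When accepted suggestions earn arbitrary rewards, $K$ can be replaced by the unknown average number of acceptable actions.

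## 1 Introduction

Picture a writing assistant that offers to finish the user's sentence. If the offer is good enough, the user takes it. Otherwise the user types what they had in mind, and the assistant gets to read it. There are far more possible completions than interactions. The $\sqrt{KT\ln N}$ regret of contextual bandits (CB) with $K$ actions and $N$ policies (Auer et al., 2002) is therefore vacuous, and one hopes that the corrections can take the place of exploration.

Agarwal, Gentile and Marinov (2023) formalized this interaction as CB with user-triggered supervision (CBUS) and identified two obstacles. First, corrections are a biased sample, because their occurrence depends on the suggestion. Second, they are not expressed in units of reward. A correction lets the learner compute a surrogate $\Delta$, such as the distance to the intended text, but it does not say how much the user minds that distance.

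Their algorithms blend the two signals. The resulting bounds shed their dependence on $K$ only under a numerical similarity condition, whose exact form requires the reward maximizer to minimize the surrogate as well. This already fails for a user who accepts precisely when $\Delta\le1/4$. A policy that always lands at distance $0.3$ is never accepted. A policy that lands at distance $0$ or $1$ with equal probability has a worse surrogate and is accepted half the time.

For this user the correction still ranks the actions correctly. We ask what the ranking alone is worth, and answer the question for every partial order.

The closest earlier work falls into three groups, discussed in Appendix A. Feedback graphs (Mannor and Shamir, 2011; Alon et al., 2015) remove $K$ by revealing the losses of other actions. Learning with ordered actions (Cesa-Bianchi et al., 2017; Zuo, 2026) uses an order that is known before acting, together with richer feedback. Learning from edits and demonstrations (Misra et al., 2026; Pour et al., 2026) uses other models of the user. Our learner sees one loss per round, and it sees the order only after a rejection.

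**Contributions.**

1. *Minimax characterization:* For every partial order we determine the minimax regret up to universal constants (Theorems 1 and 2). The lower bound uses antichains and the upper bound uses chains. They meet by Greene–Kleitman duality.
2. *The cost of selection bias:* The lower bound holds even if the intended action is shown after every round. The matching algorithm uses only the corrections that users volunteer.
3. *Arbitrary rewards:* In the general CBUS protocol with a real-valued surrogate, if acceptance is monotone in the surrogate, the regret is $\tilde O(\sqrt{(s+1)T\ln N})$. Here $s$ is the average number of acceptable actions. The learner knows neither $s$ nor the users' tolerances (Theorem 3).
4. *Efficiency and constraints:* We attain the optimal $K$-free rate for real-valued surrogates with an optimization oracle (Theorem 4). We also obtain $K$-free bounds for the constrained CBUS objective (Corollary 2).

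## 2 The Ordinal Setting and a Lower Bound

### 2.1 The protocol

There are $K\ge2$ actions, $T\ge2$ rounds, and a class $\Pi$ of at most $N$ policies mapping contexts to actions. We take $N\ge3$ and write $L=\ln N$. Round $t$ proceeds as follows.

1. Knowing the past, the environment picks a context $x_t$, an intended action $\bar a_t$, and a distribution. From this distribution it draws losses $\ell_t(a)\in[0,1]$ and rejection indicators $\xi_t(a)\in\{0,1\}$ for all actions $a$.
2. The learner sees $x_t$ and plays $a_t$ using fresh randomness.
3. The learner sees $\ell_t(a_t)$ and $\xi_t:=\xi_t(a_t)$. If $\xi_t=1$, it also sees $\bar a_t$.

The reward is $1-\ell_t(a_t)$. Let $\mathbb E_t$ condition on the past, $x_t$, $\bar a_t$ and the chosen distribution, and put $f_t(a)=\mathbb E_t\ell_t(a)$. The regret is

$$\mathrm{Reg}(\pi)=\mathbb E\sum_{t=1}^T\big[\ell_t(a_t)-\ell_t(\pi(x_t))\big],\qquad \mathrm{Reg}=\max_{\pi\in\Pi}\mathrm{Reg}(\pi).$$

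The learner knows a surrogate $\Delta(a,\bar a;x)$ with values in a partially ordered set (poset) $(P,\preceq)$. Agarwal et al. (2023) use $P=[0,1]$. Write $\Delta_t(a)=\Delta(a,\bar a_t;x_t)$, and let $P_t$ be the image of $\Delta_t$. A function $g$ on the actions is *$\Delta_t$-monotone* if $\Delta_t(a)\preceq\Delta_t(b)$ implies $g(a)\le g(b)$.

**Assumption 1 (Ordinal alignment).** In every round:

- (a) accepted suggestions cost nothing, that is, $\xi_t(a)=0$ implies $\ell_t(a)=0$;
- (b) $f_t$ is $\Delta_t$-monotone.

Part (b) constrains only the means, so a correction need not reveal the loss of any other action. Section 4.1 treats accepted suggestions with arbitrary losses.

**Example 1 (Text completion).** Let $\Delta$ be an edit or embedding distance. The user accepts when $\Delta_t(a)\le\theta_t$, where the tolerance $\theta_t$ is private and may change adversarially. Taking $\ell_t=\xi_t$ gives CBUS with binary rewards. The loss of a rejected suggestion can also be the repair time, an unknown increasing function of the distance that differs between users.

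**Example 2 (Product search).** A refined query shows how far each product was from the desired one on several criteria, such as price and size. Users trade these off in unknown ways. All of them prefer a product that is closer on every criterion, so $P$ is a product of chains.

Partial orders are the general form of unit-free information. Let $F$ be the set of mean loss vectors that the learner considers possible after a correction.

**Proposition 1.** *Suppose $F\subseteq[0,1]^K$ is nonempty, convex, and closed under $f\mapsto\phi\circ f$ for every nondecreasing $\phi:[0,1]\to[0,1]$. Then $F$ is exactly the set of monotone vectors in $[0,1]^K$ for some map from the actions to a poset.*

### 2.2 Antichains and minimax rates

A *chain* is a set of pairwise comparable elements, and an *antichain* is a set of pairwise incomparable ones. Let $d_k(P)$ be the supremum of the sizes of unions of $k$ antichains. In particular $d_1(P)$ is the *width* of $P$. Define

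$$\mathcal R=\min\Big\{T,\ \inf_{k=1,2,\dots}\Big[\frac Tk+\sqrt{\min\{K,d_k(P)\}\,TL}\Big]\Big\}.\tag{1}$$

**Theorem 1 (Lower bound).** *There is a universal $c>0$ with the following property. Let $|P|\ge2$, $T\ge40L$ and $N\ge\max\{10^{10},\min\{K,T\}^2\}$. Then there are a $P$-valued surrogate and a class of $N$ policies for which every learner has*

$$\mathrm{Reg}\ge c\,\mathcal R$$

*in some i.i.d. environment satisfying Assumption 1, with $\ell_t=\xi_t$ and $\ell_t(\bar a_t)=0$. This holds even if $\bar a_t$ is shown after every round. For $P=[0,1]$, the surrogate can be chosen to be a pseudometric.*

The proof is in Appendix B. It places $k$ antichains at loss levels about $1/k$ apart. One policy can then have an advantage of order $1/k$ without disturbing the order, and finding that policy is a bandit problem on $d_k$ actions.

## 3 An Optimal Algorithm for Every Order

### 3.1 The Ordinal Exp4 algorithm

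We use exponential weights with the learning-rate rule of AdaHedge (de Rooij et al., 2014).

> **Algorithm 1 (Ordinal Exp4).** Given $B\ge1$, start with $\hat L_0\equiv0$. In round $t$:
> 1. Set $\eta_t=L/(B+\sum_{i<t}\delta_i)$ and $Q_t(\pi)\propto\exp(-\eta_t\hat L_{t-1}(\pi))$.
> 2. Draw $\pi_t\sim Q_t$ and play $a_t=\pi_t(x_t)$. Let $p_t$ be the law of $a_t$.
> 3. Form loss estimates $\hat\ell_t(\cdot)$ and a charge $\delta_t\in[0,B]$ as described below.
> 4. Set $\hat L_t(\pi)=\hat L_{t-1}(\pi)+\hat\ell_t(\pi(x_t))$.

The estimator rests on the following duality.

**Theorem (Greene and Kleitman, 1976).** *For every finite poset $P'$ and every $k\ge1$,*

$$d_k(P')=\min_{\mathcal C}\sum_{C\in\mathcal C}\min\{|C|,k\},\tag{2}$$

*where $\mathcal C$ ranges over the partitions of $P'$ into chains.*

A minimizing partition can be found in polynomial time (Frank, 1980). The case $k=1$ is Dilworth's theorem.

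**The estimator.** If the user accepts, set $\hat\ell_t\equiv0$. Otherwise the learner knows $P_t$. It picks $k_t\in\{1,\dots,T\}$ minimizing $1/k+\eta_td_k(P_t)/2$, and a partition of $P_t$ attaining (2) for $k_t$. Ties are broken without reference to $a_t$.

Consider a chain $v_1\prec\dots\prec v_n$ of this partition. Let $p_i$ be the $p_t$-probability that $\Delta_t(a)=v_i$, and let $h=(p_1+\dots+p_n)/k_t$. Starting from $z_0=0$, compute

$$z_i=\frac{\ell_t(a_t)\,\mathbb 1\{\Delta_t(a_t)=v_i\}+h\,z_{i-1}}{p_i+h}.\tag{3}$$

If $h=0$, put all $z_i=0$. Set $\hat\ell_t(a)=z_i$ whenever $\Delta_t(a)=v_i$. Finally take $B=1$ and

$$\delta_t=\ell_t(a_t)-m_t,\qquad\text{where}\quad m_t=-\frac1{\eta_t}\ln\sum_ap_t(a)e^{-\eta_t\hat\ell_t(a)}.\tag{4}$$

Without the term $hz_{i-1}$, formula (3) is the implicit exploration estimator of Kocák et al. (2014). That estimator shrinks rarely played actions toward zero, and can pay a bias of order $h$ for each action. Ours shrinks each action toward its predecessor in the order. The biases then telescope, so an entire chain costs only $h$.

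Formula (3) also explains why the trigger does no harm. When the loss is zero, the formula returns zero for every possible $\bar a_t$. The correction is thus missing only on rounds where it would not be used.

### 3.2 Regret guarantee

Define the misalignment at a policy $\pi$ by

$$\mathfrak d_t(\pi)=\max\{f_t(a):\Delta_t(a)\preceq\Delta_t(\pi(x_t))\}-f_t(\pi(x_t)).$$

It is zero under Assumption 1(b).

**Theorem 2.** *Under Assumption 1(a), Algorithm 1 with (3) and (4) satisfies, for all $\pi\in\Pi$ and all integers $k\ge1$,*

$$\mathrm{Reg}(\pi)\le3+\frac{2T}k+2\sqrt{2L\;\mathbb E\sum_{t=1}^Td_k(P_t)}+\mathbb E\sum_{t=1}^T\mathfrak d_t(\pi).$$

The proof is in Appendix C. Since $d_k(P_t)\le\min\{K,d_k(P)\}$, the two theorems give our main result.

**Corollary 1 (Minimax regret).** *Under the conditions of Theorem 1, the minimax regret under Assumption 1, for the worst $P$-valued surrogate and the worst class of $N$ policies, is $\Theta(\mathcal R)$ with universal constants. The rate is the same for i.i.d. and adversarial environments. It is also the same whether $\bar a_t$ is shown only after rejections or after every round.*

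**Real-valued surrogates.** For $P=[0,1]$ we have $d_k=k$, so the minimax regret is

$$\Theta\big(\min\{\sqrt{KTL},\ T^{2/3}L^{1/3}\}\big).$$

In the worst case, corrections give no improvement until $K$ reaches $(T/L)^{1/3}$. Beyond that point, additional actions cost nothing. The exponent $2/3$ also occurs in Agarwal et al. (2023), where it comes from paying for supervision to estimate a constraint. Here it persists with free supervision and no constraint.

**Large action sets.** For $K\ge T$, formula (1) gives the following rates, each capped at $T$.

| Order $P$ | $d_k(P)$ | Minimax regret |
|---|---|---|
| Chain of $n$ levels | $\min\{k,n\}$ | $\min\{\sqrt{nTL},\,T^{2/3}L^{1/3}\}$ |
| Two criteria, $n$ levels each | $\Theta(n\min\{k,n\})$ | $\min\{n\sqrt{TL},\,T^{2/3}(nL)^{1/3}\}$ |
| $w$ unrelated copies of $[0,1]$ | $wk$ | $T^{2/3}(wL)^{1/3}$ |
| Antichain of size $n$ | $n$ | $\sqrt{nTL}$ |

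An infinite poset of width $w$ has $k\le d_k\le wk$. So for $K\ge T$, with constants depending on $P$, exactly three rates occur:

- $\sqrt{TL}$ if $P$ is finite;
- $T^{2/3}L^{1/3}$ if $P$ is infinite and has finite width;
- $T$ if $P$ has infinite width.

**Imperfect alignment.** Theorem 2 needs no knowledge of the misalignment, and charges for it only at the comparator's action.

## 4 Arbitrary Rewards, Efficiency and Constraints

### 4.1 Arbitrary rewards for accepted suggestions

In the general CBUS protocol, a rejection earns zero reward and an acceptance earns an arbitrary one. We now assume only that the decision to reject respects the order.

**Assumption 2 (Ordinal acceptance).** In every round, $\xi_t(a)=1$ implies $\ell_t(a)=1$, and the rejection probability $\rho_t(a)=\mathbb E_t\xi_t(a)$ is $\Delta_t$-monotone.

Let $s_t=\sum_a(1-\rho_t(a))$ be the expected number of acceptable actions, and put $s=\frac1T\mathbb E\sum_ts_t$. Suppose $P$ has finite width $w$, and partition $P_t$ into at most $w$ chains by a fixed rule. Write $a\sqsubseteq b$ if $\Delta_t(a)\preceq\Delta_t(b)$ and both values lie in the same chain. Omitting $t$ from the auxiliary quantities, define

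$$\lambda(a)=\frac{\eta_t}{p_t(a)+\eta_t},\qquad q(a)=\lambda(a)p_t(a),\qquad H(b)=\frac1T+\sum_{a\sqsubseteq b}q(a),$$

$$\hat\xi(b)=\frac{\xi_t\lambda(a_t)\mathbb 1\{a_t\sqsubseteq b\}}{H(b)},\qquad 
\hat\ell_t(b)=1-\lambda(b)+\lambda(b)\hat\xi(b)-\frac{(1-\ell_t(a_t))\mathbb 1\{a_t=b\}}{p_t(b)+\eta_t}.\tag{5}$$

Frequently played actions are judged by their own rewards. Rare ones are judged by how often their predecessors are rejected. The order is again needed only when $\xi_t=1$. With $\Lambda=\ln(1+T)$, set

$$B=wL+5\Lambda,\qquad\delta_t=\Lambda\big[w/T+2\eta_tw+2(1-\xi_t)\lambda(a_t)\big].\tag{6}$$

**Theorem 3.** *Under Assumption 2, Algorithm 1 with (5) and (6) satisfies*

$$\mathrm{Reg}\le9\sqrt{(s+w)\,TL\ln(1+T)}.$$

**Unknown tolerances.** For the threshold users of Example 1 we have $w=1$. The bound adapts to the average number of acceptable actions, with no knowledge of $s$ or of the tolerances.

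**A known bound on the tolerance.** Assumption 3 of Agarwal et al. (2023) requires accepted actions to satisfy $\Delta_t(a)\le\nu$ for a known $\nu$, with no monotonicity. Suppose every ball $\{a:\Delta(a,\bar a;x)\le\nu\}$ has at most $S$ elements. Map the ball injectively into an antichain of size $S$, and map all other actions to one element above that antichain. Assumption 2 holds for this new surrogate, with $s,w\le S$. Hence

$$\mathrm{Reg}\le13\sqrt{STL\ln(1+T)}.\tag{7}$$

Their assumption therefore suffices to replace the vocabulary size by the number of near-synonyms, without a similarity condition.

Both bounds are optimal up to the factor $\sqrt{\ln(1+T)}$, as shown in Appendix D.1.

### 4.2 An oracle-efficient algorithm

Algorithm 1 enumerates $\Pi$. We now access $\Pi$ only through an oracle that returns a minimizer of $\sum_ic_i(\pi(x_i))$ for any list of contexts and cost vectors. As in Rakhlin and Sridharan (2016), each $x_t$ is drawn independently of the past from a distribution $D$ that the learner can sample. Users remain adversarial.

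Fix an integer $k\ge4$. A *playout* in round $t$ draws contexts $x'_{t+1},\dots,x'_T\sim D$ and independent variables $Z_i(a)\sim k\cdot\mathrm{Bernoulli}(2/k)$. It returns $\pi(x_t)$ for the oracle's minimizer $\pi$ of

$$\hat L_{t-1}(\pi)+\sum_{i>t}Z_i(\pi(x_i')).$$

> **Algorithm 2.** In round $t$:
> 1. Obtain actions $b_1,\dots,b_k$ from independent playouts, and play $a_t=b_1$.
> 2. If the user accepts, set $\hat\ell_t\equiv0$. Otherwise let $\mathrm{pred}(b)$ be the largest value $\Delta_t(b_i)$ with $b_i\sqsubseteq b$, if there is one, and set
> $$\hat\ell_t(b)=\frac{k\,\ell_t(a_t)\,\mathbb 1\{\mathrm{pred}(b)=\Delta_t(a_t)\}}{|\{i:\Delta_t(b_i)=\Delta_t(a_t)\}|}.$$
> 3. Add $(x_t,\hat\ell_t)$ to the list that represents $\hat L_t$.

Under Assumption 2, we instead use $\hat\ell_t(b)=k\,\ell_t(a_t)\mathbb 1\{b=a_t\}/|\{i:b_i=a_t\}|$ on accepted rounds.

**Theorem 4.** *Let $P$ have width $w$. Algorithm 2 makes $k$ oracle calls per round, and under Assumption 1 it satisfies*

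$$\mathrm{Reg}\le\frac{wT}{k+1}+2\sqrt{kTL}.$$

*Taking $k=\max\{4,\lceil(w^2T/L)^{1/3}\rceil\}$ gives $\mathrm{Reg}=O(T^{2/3}(wL)^{1/3})$. Under Assumption 2, the displayed bound holds with $w+s$ in place of $w$.*

Under Assumption 1, this matches Theorem 1 for real-valued surrogates whenever $K\ge(T/L)^{1/3}$.

### 4.3 The fidelity constraint

Suppose the rounds are i.i.d. and $\Delta\in[0,1]$. Put $c(\pi)=\mathbb E\,\Delta(\pi(x),\bar a;x)$. The objective of Agarwal et al. (2023) is to compete with a policy $\pi^*$ of highest reward among those with $c(\pi)\le\min_\Pi c+\epsilon$, while controlling

$$\mathrm{Reg}_c=\mathbb E\sum_t\Delta_t(a_t)-Tc(\pi^*).$$

**Corollary 2.**

*(i) Suppose Assumption 1 holds and there is an additional revealing action that always shows $\bar a_t$. Then one algorithm makes both $\mathrm{Reg}(\pi^*)$ and $\mathrm{Reg}_c-\epsilon T$ at most $O(T^{2/3}\ln^{1/3}(NT))$.*

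*(ii) Suppose instead that the conditions of (7) hold and $\Delta$ is a pseudometric. Then one algorithm, using no revealing action, achieves*

$$\mathrm{Reg}(\pi^*)\le O(\sqrt{STL\ln T}),\qquad\mathrm{Reg}_c\le(\epsilon+4\nu)T+O(\sqrt{T\ln(NT)}).$$

These are counterparts of their Theorems 2 and 3 in which neither $K$ nor a similarity parameter appears.

## 5 Discussion

Corrections can replace exploration over a large action set even when they are selected by the user and carry no numerical information. Their worst-case value is determined by the antichain numbers of the order they reveal.

Several questions remain. The lower bound requires a polynomially large policy class. Algorithm 2 needs unlabeled contexts and uses only the width, so it does not attain (1) for every poset. Theorem 3 adapts to unknown tolerances for the reward, but the constraint guarantee in Corollary 2(ii) still uses $\nu$. Finally, ordinal alignment is a condition on each round, and it neither implies nor follows from the policy-level similarity of Agarwal et al. (2023). Which one better describes real users is an empirical question.

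## Appendix A. Related work

The protocol and the constrained objective are due to Agarwal et al. (2023), whose similarity condition adapts that of Zhang et al. (2019). Misra et al. (2026) combine preference, supervision and cost signals from user edits. Pour et al. (2026) study demonstrations when several answers are correct. Without corrections, having few acceptable actions does not remove $K$ from the regret: Erez et al. (2024) prove a $\tilde\Omega(\sqrt{KT})$ bound for large classes even with one correct label.

Our three rates parallel the classification of feedback graphs by Alon et al. (2015). A graph, however, reveals actual losses. Cohen et al. (2016) show that such observations can be useless against an adversary when the graph is hidden.

Cesa-Bianchi et al. (2017) exploit one-sided feedback along a known total order. Zuo (2026) treats sums of an increasing and a decreasing loss along a known total order, proving $\tilde O(\sqrt T)$ regret with two observations per round and a $T^{2/3}$ lower bound with one. Zuo's estimator includes an average over predecessors similar to $\hat\xi$ in (5).

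Hiding a small advantage inside a monotone curve goes back to Kleinberg and Leighton (2003). The rate in the antichain case is that of ordinary bandits with expert advice, for which Chase et al. (2025) proved the tight lower bound. Our counting step is a form of the list-decoding argument for random codes (Elias, 1991).

Random playouts for CB were used by Rakhlin and Sridharan (2016), and sparse playout noise by Syrgkanis et al. (2016). For unstructured adversarial losses, Banihashem and Hajiaghayi (2026) obtain oracle-efficient $\tilde O(\sqrt{KTL})$ regret with sampling access to $D$. Buzaglo and Hazan (2026) obtain $\tilde O((KT)^{2/3}L^{1/3})$ without that access. Like ours, their stability analysis uses the gap between the two best perturbed actions. Both bounds are vacuous for $K\ge T$.

## Appendix B. Proofs from Section 2

### B.1 Proof of Proposition 1

Write $a\le_Fb$ if $f(a)\le f(b)$ for all $f\in F$. This is a preorder, and we map each action to its class in the quotient poset. Every $f\in F$ is monotone by definition.

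For the converse, let $\mathcal U$ be the family of sets whose indicators lie in $F$. Constant and threshold maps $\phi$ show that $\mathcal U$ contains the empty set, the full set, and every set $\{f\ge y\}$ with $f\in F$. Thresholding the average of two indicators shows that $\mathcal U$ is closed under unions and intersections. It therefore contains

$$\{b:a\le_Fb\}=\bigcap_{f\in F}\{b:f(b)\ge f(a)\},$$

which is an intersection of finitely many distinct sets. Taking unions, $\mathcal U$ contains every upward-closed set. Each monotone vector in $[0,1]^K$ is a convex combination of indicators of such sets, so it lies in $F$. ∎

### B.2 Proof of Theorem 1

**Parameters.** Put $\bar d_k=\min\{K,d_k(P)\}$. Let $k$ be the least integer $k\ge2$ with $T/k\le\sqrt{\bar d_kTL}$. Then $\mathcal R\le2\sqrt{\bar d_kTL}$. If $k=2$, then $\mathcal R\le T=2T/k$. If $k\ge3$, minimality gives $\mathcal R\le2T/(k-1)\le3T/k$.

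Let $M$ be the largest power of two not exceeding $\min\{\bar d_k,T/(20L)\}$. Then $2\le M\le\sqrt N$, and

$$\sqrt{MTL}\ge\min\Big\{\sqrt{\bar d_kTL/2},\ T/\sqrt{40}\Big\}.$$

Set

$$\gamma=\min\Big\{\frac1{2k},\ \frac1{12}\sqrt{\frac{ML}T}\Big\}.$$

These inequalities give $\gamma T\ge\mathcal R/76$. It suffices to prove $\mathrm{Reg}\ge\gamma T/16$.

**Surrogate and policies.** Choose an $M$-element subset $U=\{u_0,\dots,u_{M-1}\}$ of a union of $k$ antichains, with $u_0$ minimal in $U$. Let $\mathrm{ht}(u)\in\{1,\dots,k\}$ be the size of a longest chain of $U$ ending at $u$, and put

$$\beta(u)=\frac14+\frac{\mathrm{ht}(u)}{2k}\in\Big[\frac14,\frac34\Big].$$

If $u\prec v$, then $\beta(u)\le\beta(v)-\gamma$.

Use the actions $A=\{0,\dots,M-1\}$. The other $K-M$ actions are exact copies of action $0$ and can be ignored. Set $\Delta(a,\bar a;x)=u_{a\oplus\bar a}$, where $\oplus$ is bitwise exclusive or. For $P=[0,1]$ we have $M\le k$ and can take $u_i=i/M$. This gives a pseudometric, since $i\oplus j\le i+j$.

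A context is a vector $x\in A^N$, and policy $\pi_j$ returns its $j$th coordinate.

**Environments.** In every round, draw $x_t\in A^N$, $\bar a_t\in A$ and $\theta_t\in[0,1]$ uniformly and independently. Environment $j\in\{1,\dots,N\}$ uses

$$f_t(a)=\mathbb 1\{a\ne\bar a_t\}\big(\beta(\Delta_t(a))-\gamma\mathbb 1\{a=\pi_j(x_t)\}\big),\qquad\ell_t(a)=\xi_t(a)=\mathbb 1\{\theta_t<f_t(a)\}.$$

Environment $0$ omits the term with $\gamma$. The map $\Delta_t$ is injective on $A$, the element $u_0$ is minimal, and comparable levels are at least $\gamma$ apart. So Assumption 1 holds. Let $\mathbb P_j$ be the law of the interaction in environment $j$, with $\bar a_t$ shown after every round.

Given the past and $x_t$, the value $a\oplus\bar a_t$ is uniform for each $a$. In environment $j$, the mean loss of $a$ is therefore a constant minus $\gamma(1-1/M)\mathbb 1\{a=\pi_j(x_t)\}$. Let $n_j$ count the rounds with $a_t=\pi_j(x_t)$. Put $n=\lceil3T/(2M)\rceil\le2T/M$ and $E_j=\{n_j\ge n\}$. Outside $E_j$ we have $n_j\le3T/4$, so in environment $j$,

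$$\mathrm{Reg}(\pi_j)\ge\frac{\gamma T}8\big(1-\mathbb P_j(E_j)\big).\tag{8}$$

**Few policies can be matched often.** For a fixed sequence $\mathbf a\in A^T$, let $Y(\mathbf a)$ count the policies that agree with $\mathbf a$ in at least $n$ rounds. The agreement counts of the policies are independent $\mathrm{Binomial}(T,1/M)$ variables. Put $\mu=T/(20M)\ge L$. By the Chernoff bound, each count reaches $n$ with probability at most $e^{-T/(10M)}=e^{-2\mu}$. Hence

$$\mathbb Ee^{\mu Y(\mathbf a)}\le(1+e^{-\mu})^N\le e.$$

Jensen's inequality and a sum over the $M^T$ sequences give

$$\mathbb E\max_{\mathbf a}Y(\mathbf a)\le\frac{T\ln M+1}\mu\le20M\ln M+1.$$

The maximum covers whichever sequence the learner plays. Since $M\le\sqrt N$ and $N\ge10^{10}$,

$$\alpha_0:=\frac1N\sum_j\mathbb P_0(E_j)\le\frac{10\sqrt N\ln N+1}N\le N^{-1/4}.$$

**Change of measure.** Let $\mathbb P_j'$ follow environment $j$ through the $n$th round in which $a_t=\pi_j(x_t)$, and environment $0$ afterwards. Then $\mathbb P_j'(E_j)=\mathbb P_j(E_j)$.

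The conditional laws of the observations under $\mathbb P'_j$ and $\mathbb P_0$ differ in at most $n$ rounds. Write $\mathrm{kl}$ for the Bernoulli relative entropy. Each of those rounds contributes at most

$$\mathrm{kl}(\beta-\gamma,\beta)\le\frac{\gamma^2}{\beta(1-\beta)}\le\frac{16\gamma^2}3.$$

By the chain rule, $\mathrm{KL}(\mathbb P'_j\|\mathbb P_0)\le32\gamma^2T/(3M)\le L/13$.

Let $\alpha=\frac1N\sum_j\mathbb P_j(E_j)$. Data processing and joint convexity give

$$\frac L{13}\ge\mathrm{kl}(\alpha,\alpha_0)\ge\frac{\alpha L}4-\ln2.$$

As $L\ge23$, we get $\alpha\le1/2$. Some $j$ thus has $\mathbb P_j(E_j)\le1/2$, and (8) finishes the proof. ∎

## Appendix C. Proofs from Section 3

The first lemma applies to Algorithm 1 with any estimator. Throughout, $m_t$ is defined as in (4).

**Lemma 1.** *Suppose $\delta_t\in[0,B]$ and*

$$\mathbb E_t[\ell_t(a_t)-m_t]\le\mathbb E_t\delta_t\le\psi_t(\eta_t),$$

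*where $\psi_t$ is nonnegative, nondecreasing, and determined by the conditioning in $\mathbb E_t$. Then for every $\pi\in\Pi$ and $\eta>0$,*

$$\mathbb E\sum_t\big[\ell_t(a_t)-\hat\ell_t(\pi(x_t))\big]\le B+\frac{2L}\eta+2\,\mathbb E\sum_t\psi_t(\eta).$$

*Proof.* Let

$$W_t(\eta)=-\frac1\eta\ln\Big(\frac1{|\Pi|}\sum_{\pi'}e^{-\eta\hat L_t(\pi')}\Big).$$

This is nonincreasing in $\eta$ by the power mean inequality. We have $m_t=W_t(\eta_t)-W_{t-1}(\eta_t)$, and the learning rates are nonincreasing. Therefore

$$\sum_tm_t\le W_T(\eta_T)\le\hat L_T(\pi)+L/\eta_T\le\hat L_T(\pi)+B+\sum_t\delta_t.$$

The left side of the claim is thus at most $B+2\,\mathbb E\sum_t\delta_t$.

The rounds with $\eta_t>\eta$ form an initial segment. If it is nonempty and ends at $\tau$, then

$$\sum_{t\le\tau}\delta_t\le B+\sum_{t<\tau}\delta_t=L/\eta_\tau<L/\eta.$$

Since $\eta_t$ is determined by the past, the other rounds satisfy $\mathbb E[\delta_t\mathbb 1\{\eta_t\le\eta\}]\le\mathbb E\psi_t(\eta)$. Adding the two contributions proves the lemma. ∎

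For the analysis, define $k_t$ and the chain partition in every round. They are determined by the conditioning in $\mathbb E_t$. By Assumption 1(a), formula (3) gives zero on accepted rounds, so it describes the learner's estimate in all rounds.

**Lemma 2.** *The estimator (3) is nonnegative and satisfies:*

1. $\mathbb E_t\hat\ell_t(b)\le\max\{f_t(a):\Delta_t(a)\preceq\Delta_t(b)\}$ *for every action $b$;*
2. $\langle p_t,\hat\ell_t\rangle\le\ell_t(a_t)$ *and* $\mathbb E_t[\ell_t(a_t)-\langle p_t,\hat\ell_t\rangle]\le1/k_t$;
3. $\mathbb E_t\langle p_t,\hat\ell_t^2\rangle\le d_{k_t}(P_t)$.

*Proof.* Chains of probability zero have zero estimates and contribute nothing. Fix any other chain, and put $e_i=\ell_t(a_t)\mathbb 1\{\Delta_t(a_t)=v_i\}$. Then (3) reads

$$p_iz_i+h(z_i-z_{i-1})=e_i.\tag{9}$$

Let $F_i=\max\{f_t(a):\Delta_t(a)\preceq v_i\}$, which is nondecreasing in $i$. Since $\mathbb E_te_i\le p_iF_i$, induction in (3) gives $\mathbb E_tz_i\le F_i\le1$. This proves part 1.

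Summing (9) gives

$$\sum_ie_i-\sum_ip_iz_i=hz_n.$$

The right side is nonnegative and has mean at most $h$. The values of $h$ add up to $1/k_t$ over the chains, which proves part 2.

For part 3, multiply (9) by $z_i$ and sum. Because $z_i(z_i-z_{i-1})\ge(z_i^2-z_{i-1}^2)/2$, the terms containing $h$ have a nonnegative sum. At most one $e_i$ is nonzero, and at that index $z_{i-1}=0$. Hence

$$\sum_ip_iz_i^2\le\sum_ie_iz_i=\sum_i\frac{e_i^2}{p_i+h}.$$

Since $\mathbb E_te_i^2\le p_i$, the mean is at most $\sum_ip_i/(p_i+h)\le\min\{n,k_t\}$. Summing over the chains and applying (2) gives $d_{k_t}(P_t)$. ∎

**Proof of Theorem 2.** Nonnegativity, Jensen's inequality and Lemma 2 give

$$0\le m_t\le\langle p_t,\hat\ell_t\rangle\le\ell_t(a_t),$$

so $\delta_t\in[0,1]$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we also have

$$m_t\ge\langle p_t,\hat\ell_t\rangle-\frac{\eta_t}2\langle p_t,\hat\ell_t^2\rangle.$$

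By Lemma 2 and the choice of $k_t$, Lemma 1 applies with

$$\psi_t(\eta)=\min_{1\le k\le T}\Big\{\frac1k+\frac\eta2d_k(P_t)\Big\}.$$

Together with part 1 of Lemma 2, this shows that for all $k\le T$ and $\eta>0$,

$$\mathrm{Reg}(\pi)\le1+\frac{2T}k+\frac{2L}\eta+\eta\,\mathbb E\sum_td_k(P_t)+\mathbb E\sum_t\mathfrak d_t(\pi).$$

Now optimize over $\eta$. For $k>T$, use the bound at $k=T$ and $d_T(P_t)\le d_k(P_t)$. ∎

## Appendix D. Proofs from Section 4

### D.1 Proof of Theorem 3

We may assume $w\le T$, since otherwise the bound exceeds $T$. As $\eta_t\le L/B\le1/w$, we have $0\le\delta_t\le5\Lambda\le B$. Fix a round and omit its index. Put

$$u=\mathbb E_t[(1-\xi_t)\lambda(a_t)]=\sum_aq(a)(1-\rho(a))\le\eta s_t.$$

Sort the actions of one chain by $\Delta_t$, breaking ties arbitrarily. Then $H(b)$ is at least $1/T$ plus the partial sum of $q$ through $b$. Since $\sum_bq(b)\le1$, comparison with $\int dy/y$ gives

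$$\sum_{b\text{ in the chain}}\frac{q(b)}{H(b)}\le\Lambda.\tag{10}$$

**Mean.** Let

$$g(b)=\mathbb E_t\hat\xi(b)=\frac1{H(b)}\sum_{a\sqsubseteq b}q(a)\rho(a).$$

Assumption 2 gives $g(b)\le\rho(b)\le f(b)$. Therefore

$$\mathbb E_t\hat\ell(b)=(1-\lambda(b))f(b)+\lambda(b)g(b)\le f(b).$$

**Bias.** Using $f\le1$ and applying (10) to each chain,

$$\langle p,f-\mathbb E_t\hat\ell\rangle\le\sum_bq(b)(1-g(b))=\sum_b\frac{q(b)}{H(b)}\Big[\frac1T+\sum_{a\sqsubseteq b}q(a)(1-\rho(a))\Big]\le\Lambda\Big(\frac wT+u\Big).$$

**Second moment.** The estimate (5) is a difference of two nonnegative terms, and $1-\ell_t(a_t)\le1-\xi_t$. With convexity of the square, this gives

$$\hat\ell(b)^2\le1+\lambda(b)\hat\xi(b)^2+\frac{(1-\xi_t)\mathbb 1\{a_t=b\}}{(p(b)+\eta)^2}.$$

Also $\mathbb E_t\hat\xi(b)^2\le\sum_{a\sqsubseteq b}q(a)/H(b)^2\le1/H(b)$. By (10),

$$\eta\,\mathbb E_t\langle p,\hat\ell^2\rangle\le\eta+\eta w\Lambda+u.$$

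**Conclusion.** We have $\eta\hat\ell\ge-1$, and $e^{-y}\le1-y+y^2$ for $y\ge-1$. So $m_t\ge\langle p,\hat\ell\rangle-\eta\langle p,\hat\ell^2\rangle$. Since $\Lambda\ge1$,

$$\mathbb E_t[\ell_t(a_t)-m_t]\le\Lambda(w/T+2\eta w+2u)=\mathbb E_t\delta_t.$$

Apply Lemma 1 with $\psi_t(\eta)=\Lambda(w/T+2\eta(s_t+w))$ and optimize over $\eta$. This yields

$$\mathrm{Reg}\le8wL\Lambda+4\sqrt{2(s+w)TL\Lambda}.$$

The theorem follows from $\mathrm{Reg}\le T$ and $\min\{T,8wL\Lambda\}\le\sqrt{8wTL\Lambda}$. ∎

**Tightness.** Let $2\le S\le K$, with $N$ and $T$ as in Theorem 1. Take that theorem's instance on $S$ actions, with $P$ an antichain of size $S$. Halve all its losses and declare these $S$ actions always accepted. Make the other $K-S$ actions always rejected.

Use a new surrogate, with $\Delta(a,b)=0$ if $a=b$ or both are among the first $S$ actions, and $\Delta(a,b)=1$ otherwise. Assumption 2 holds with $w=1$ and $s=S$. The conditions of (7) hold with $\nu=0$.

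The extra actions are worse than all others, and they reveal only $\bar a_t$, which Theorem 1 already provides. So every learner has regret $\Omega(\min\{T,\sqrt{STL}\})$.

### D.2 Proof of Theorem 4

Let $p_t$ be the law of one playout given the past and $x_t$. In both variants, $0\le\hat\ell_t\le k$.

**Mean and bias.** Under Assumption 1, $f_t(a)$ depends only on $\Delta_t(a)$, so we may regard $f_t$ as a function on $P_t$. By exchangeability of $b_1,\dots,b_k$,

$$\mathbb E_t\hat\ell_t(b)=\mathbb E_t\sum_{i=1}^k\frac{f_t(b_i)\mathbb 1\{\mathrm{pred}(b)=\Delta_t(b_i)\}}{|\{j:\Delta_t(b_j)=\Delta_t(b_i)\}|}=\mathbb E_tf_t(\mathrm{pred}(b))\le f_t(b).$$

Here a missing predecessor has value $0$.

Draw one more action $b_0\sim p_t$. The bias $\langle p_t,f_t-\mathbb E_t\hat\ell_t\rangle$ equals $\mathbb E_t[f_t(b_0)-f_t(\mathrm{pred}(b_0))]$. Form the same difference for each of the $k+1$ samples, taking its predecessor among the other $k$. These differences all have the same mean.

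Sort the samples in one chain. Each difference is at most the increment of $f_t$ over the previous sample, or over $0$ for the first sample. Their sum is therefore at most $1$ per chain, which gives

$$\langle p_t,f_t-\mathbb E_t\hat\ell_t\rangle\le\frac w{k+1}.\tag{11}$$

Under Assumption 2, the same computation gives

$$\mathbb E_t\hat\ell_t(b)=\mathbb E_t\rho_t(\mathrm{pred}(b))+(f_t(b)-\rho_t(b))\big(1-(1-p_t(b))^k\big)\le f_t(b).$$

Since $y(1-y)^k\le1/(k+1)$ on $[0,1]$ and $f_t-\rho_t\le1-\rho_t$, inequality (11) holds with $w+s_t$ in place of $w$.

**One step of the potential.** Define

$$\Phi_t=\mathbb E_{x',Z}\min_\pi\Big[\hat L_t(\pi)+\sum_{i>t}\big(Z_i(\pi(x'_i))-2\big)\Big].$$

Fix the past, $x_t$, and the data of an independent playout for round $t$. Let

$$V(a)=\min_{\pi:\pi(x_t)=a}\Big[\hat L_{t-1}(\pi)+\sum_{i>t}\big(Z_i(\pi(x'_i))-2\big)\Big],$$

with $V(a)=\infty$ if no policy plays $a$. Let $b$ be the action that this playout returns, so that $b$ minimizes $V$. Let $b'$ be a best other action, and put $G=V(b')-V(b)\in[0,\infty]$.

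We have

$$\min_a[V(a)+\hat\ell_t(a)]\ge V(b)+\hat\ell_t(b)-(\hat\ell_t(b)-G)_+.$$

By convexity, $(y-G)_+\le y(1-G/k)_+$ for $y\in[0,k]$. Since $\mathbb E_t\hat\ell_t(b)\le1$,

$$\mathbb E_t\min_a[V(a)+\hat\ell_t(a)]\ge V(b)+\mathbb E_t\hat\ell_t(b)-(1-G/k)_+.\tag{12}$$

Now let $Z$ be a fresh noise vector. Bound $\min_a[V(a)+Z(a)-2]$ by choosing $b'$ when $Z(b)=k$ and $Z(b')=0$, and choosing $b$ otherwise. The first case has probability $\frac2k(1-\frac2k)\ge\frac1k$. If $G\ge k$, always choose $b$ instead. Since $\mathbb EZ(b)=2$,

$$\mathbb E_Z\min_a[V(a)+Z(a)-2]\le V(b)-(1-G/k)_+.\tag{13}$$

Take full expectations. The left side of (12) becomes $\mathbb E\Phi_t$. The left side of (13) becomes $\mathbb E\Phi_{t-1}$, because $x_t\sim D$ is independent of the past. As $b$ has law $p_t$,

$$\mathbb E\langle p_t,\hat\ell_t\rangle\le\mathbb E\Phi_t-\mathbb E\Phi_{t-1}.$$

**Conclusion.** We have $\Phi_T\le\hat L_T(\pi)$ for every $\pi$. Each noise variable is nonnegative, with mean $2$ and second moment $2k$. Hence $\mathbb Ee^{\mu(2-Z(a))}\le e^{\mu^2k}$ for $\mu>0$. The exponential moment bound for a maximum gives

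$$-\Phi_0\le\inf_{\mu>0}\{L/\mu+\mu kT\}=2\sqrt{kTL}.$$

Summing over $t$ yields

$$\mathbb E\sum_t\langle p_t,\hat\ell_t\rangle\le\mathbb E\sum_tf_t(\pi(x_t))+2\sqrt{kTL}.$$

Adding the biases (11) proves the theorem. ∎

### D.3 Proof of Corollary 2

We filter policies as in Agarwal et al. (2023). Suppose $|\hat c-c|\le\zeta$ on $\Pi$, and let

$$\hat\Pi=\{\pi:\hat c(\pi)\le\min_\Pi\hat c+\epsilon+2\zeta\}.$$

Then $\pi^*\in\hat\Pi$, and every $\pi\in\hat\Pi$ has $c(\pi)\le c(\pi^*)+\epsilon+4\zeta$. Algorithm 1 chooses $Q_t$ before seeing $x_t$. When run on $\hat\Pi$, it therefore adds at most $\epsilon+4\zeta$ per round to $\mathrm{Reg}_c$.

By Hoeffding's inequality, the averages of $\Delta_t(\pi(x_t))$ over $n$ rounds are all within $\zeta_n=\sqrt{\ln(2NT)/(2n)}$ of their means, with probability at least $1-1/T$. In both constructions below, failures of this event add $O(1)$ to each regret.

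*(i)* Play the revealing action for $n=\min\{T,\lceil T^{2/3}\ln^{1/3}(2NT)\rceil\}$ rounds. Filter with $\zeta=\zeta_n$, and apply Theorem 2 to the remaining rounds. Both quantities are at most $n+4T\zeta_n+O(T^{2/3}L^{1/3})$, and also at most $T$. This gives the claim.

*(ii)* Following Agarwal et al. (2023), substitute $a_t$ for $\bar a_t$ on accepted rounds. By the triangle inequality, this changes each surrogate value by at most $\nu$.

Play the first round arbitrarily. After each round $n=1,2,4,\dots$, filter with $\zeta=\nu+\zeta_n$ and restart the algorithm of (7) for rounds $n+1,\dots,\min\{2n,T\}$. The epoch contributes $O(\sqrt{SnL\ln T})$ to $\mathrm{Reg}(\pi^*)$, and at most $\epsilon+4\nu+4\zeta_n$ per round to $\mathrm{Reg}_c$. Summing the geometric series completes the proof. ∎
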